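\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathtt T}
\newcommand{\A}{\mathcal A}
\newcommand{\Ad}{\mathcal A_d}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}

\title{Sharp energy decay from weak observability for second order evolution systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $z''+Az+C^*Cz'=0$, where $A$ is positive and self-adjoint with compact resolvent, and $C$ is a possibly unbounded operator satisfying a trace inequality. Suppose that undamped waves of frequency $\mu$ are observable in time $\T(\mu)$ with constant $\psi(\mu)$, where $\T$ and $\T/\psi$ are continuous and non-decreasing. We prove a decay estimate governed by the time scale
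\[
M(\mu)=\frac{\T(\mu)}{\psi(\mu)}\Big(1+\int_0^{\T(\mu)}\kappa(t,\mu)\frac{dt}{t}\Big)^2,
\]
where $\kappa(t,\mu)$ is the admissibility constant at frequency $\mu$. No bound on the transfer function is assumed. For every such pair $(\psi,\T)$ and every compatible, regular majorant of $\kappa$, the resulting rate is attained by some system. This improves a theorem of Ammari and Triki, as well as the wave packet criterion of Chill, Paunonen, Seifert, Stahn and Tomilov. We also show that observability of forced waves characterizes polynomial decay with no loss in the exponent. As an application, classical solutions of the wave equation in a rectangle, with bounded Neumann damping bounded below on an arbitrary non-empty open part of the boundary, have energy $O(1/t)$.
\end{abstract}

{\sl {\bf Subjclass[2020]:} 35B35, 35B40, 47D06, 93B07.}

\section{Introduction}

A classical way of estimating how fast a damped system loses its energy is to ask how much of an undamped solution the damping can see. Haraux \cite{H} proved that, for bounded damping, exact observability is equivalent to exponential decay. Ammari and Tucsnak \cite{ATu} treated unbounded damping and non-uniform decay, assuming that the transfer function is bounded on a vertical line.

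Later work rests on the passage from resolvent growth to decay rates \cite{BD,BT,RSS}. Extending \cite{AL}, Chill, Paunonen, Seifert, Stahn and Tomilov \cite{CPSST} deduced resolvent bounds from a non-uniform Hautus test and from a wave packet condition. Their converse loses a square, so these criteria do not determine the rate. For unbounded damping, the rates in \cite{CPSST,KW,PSV} depend also on the growth of the transfer function or on the order of the damping operator. In another direction, Ammari and Triki \cite{AT1} introduced weak observability, in which the observation time depends on the frequency of the state (see also \cite{CT}), and derived a decay rate from it in \cite{AT2}.

\medskip

Throughout, $X$ and $Y$ are complex Hilbert spaces, and $A$ is a strictly positive self-adjoint operator on $X$ with compact resolvent. We fix an orthonormal basis $(\varphi_k)_{k\ge1}$ with $A\varphi_k=\mu_k^2\varphi_k$ and $0<\mu_1\le\mu_2\le\cdots$. We write $X_\beta=D(A^{\beta/2})$ and $\|x\|_\beta=\|A^{\beta/2}x\|$, and $X_{-1}$ is the dual of $X_1$ with pivot $X$. Our standing assumption on $C\in\mathcal L(X_1,Y)$ is the trace inequality
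\begin{equation}\label{trace}
\|Cx\|^2\le c_0\|x\|\,\|x\|_1,\qquad x\in X_1,
\end{equation}
with $c_0>0$. It holds when $C$ is bounded, that is, $C\in\mathcal L(X,Y)$, which is the setting of \cite{AT2}. It also holds for the boundary trace on $H^1$. The letter $c$ denotes positive constants that are independent of time, frequency and state.

The damped system is
\begin{equation}\label{damped}
z''+Az+C^*Cz'=0,\qquad (z(0),z'(0))\in X_1\times X.
\end{equation}
By the Lax--Milgram and Lumer--Phillips theorems, it is solved by a contraction semigroup $S(t)$ on $X_1\times X$. Its generator is invertible and is given by
\begin{gather*}
\Ad(z_0,z_1)=(z_1,-Az_0-C^*Cz_1),\\
D(\Ad)=\{(z_0,z_1)\in X_1\times X_1:\ Az_0+C^*Cz_1\in X\}.
\end{gather*}
For $w=(z_0,z_1)\in D(\Ad)$ we have
\begin{equation}\label{diss}
\Re\langle\Ad w,w\rangle=-\|Cz_1\|^2.
\end{equation}

The undamped system $x''+Ax=0$ has the skew-adjoint generator $\A(x_0,x_1)=(x_1,-Ax_0)$, with $D(\A)=X_2\times X_1$, and the observation $\CC(x_0,x_1)=Cx_1$. Put $\mu_{-k}=-\mu_k$. The vectors $\phi_k=2^{-1/2}(\varphi_{|k|}/(i\mu_k),\varphi_{|k|})$, $k\in\mathbb Z^*$, form an orthonormal basis, and $\A\phi_k=i\mu_k\phi_k$. The frequency of $w\in D(\A)\setminus\{0\}$ is
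\[
\mu(w)=\|w\|^{-2}\sum_{k\in\mathbb Z^*}|\mu_k|\,|\langle w,\phi_k\rangle|^2 .
\]
If $\Pi_\nu$ is the orthogonal projection on the span of the $\phi_k$ with $|\mu_k|\le\nu$, then
\begin{equation}\label{markov}
\|(I-\Pi_\nu)w\|^2\le\nu^{-1}\mu(w)\|w\|^2 .
\end{equation}

Let $\Sigma$ be the set of pairs $(\psi,\T)$ of positive continuous functions on $(0,\infty)$ such that $\T$ and $\T/\psi$ are non-decreasing. It contains the pairs of \cite{AT2}, where $\psi$ is non-increasing.

\begin{definition}
The undamped system is weakly observable with $(\psi,\T)\in\Sigma$ if
\begin{equation}\label{wobs}
\psi(\mu(w))\|w\|^2\le\int_0^{\T(\mu(w))}\|\CC e^{t\A}w\|^2dt,\qquad w\in D(\A)\setminus\{0\}.
\end{equation}
It is exactly observable if $\psi$ and $\T$ can be taken constant.
\end{definition}

\begin{definition}
The admissibility constant $\kappa(t,\mu)$ is the least non-negative number such that
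\[
\int_0^t\|\CC e^{\tau\A}w\|^2d\tau\le\kappa(t,\mu)\|w\|^2,\qquad w\in\operatorname{span}\{\phi_k:\ \mu/4\le|\mu_k|\le\mu\}.
\]
We call $C$ admissible if $\int_0^1\|\CC e^{\tau\A}w\|^2d\tau\le c\|w\|^2$ for all $w\in D(\A)$.
\end{definition}

The function $\kappa$ is non-decreasing and subadditive in $t$, and \eqref{trace} gives $\kappa(t,\mu)\le c_0\mu t$. Every admissible $C\in\mathcal L(X_1,Y)$ satisfies \eqref{trace}. Indeed, $\|\CC(\lambda-\A)^{-1}\|\le c\lambda^{-1/2}$ for $\lambda\ge\mu_1$ by \cite[Theorem 4.3.7]{TW}, and we apply this to $(\lambda-\A)(0,x)$ with $\lambda=\|x\|_1/\|x\|$.

To a positive, locally bounded function $M$ on $[1,\infty)$ we attach the rate
\[
\RR_M(t)=\sup_{\mu\ge1}\ \mu^{-1}e^{-t/M(\mu)} .
\]
It tends to zero, and it describes smooth data when the frequency $\mu$ is damped on the time scale $M(\mu)$. For large $t$ we have $\RR_M(t)\asymp t^{-1/\alpha}$ if $M(\mu)=\mu^\alpha$ with $\alpha>0$, and $-\log\RR_M(t)\asymp t^{1/3}$ if $M(\mu)=\log^2(e\mu)$.

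\medskip

Our purpose is to find the best rate that \eqref{wobs} implies. For bounded $C$, \cite[Theorem 2.2]{AT2} states that
\[
\|S(t)w\|^2\le\mathcal F^{-1}(c/t)\,\mu(w)\|w\|^2,\qquad \mathcal F(r)=r\,\psi(1/r)^{3/2}\,\T(1/r)^{-3}.
\]
Under \eqref{trace} and \eqref{wobs}, Theorem \ref{main} bounds $\|S(t)\Ad^{-1}\|$ in terms of $\RR_M$, with $M$ as in the abstract. Theorem \ref{sharp} shows that this is optimal within the class of systems with given $(\psi,\T)$ and a given regular, compatible bound on $\kappa$. Here are three consequences.
\begin{itemize}
\item For bounded $C$, $\T=\mu^\alpha$ and $\psi=\mu^{-\beta}$, with $\alpha,\beta\ge0$ not both zero, the factor $t^{-1/(1+3\alpha+3\beta/2)}$ of \cite{AT2} becomes $t^{-1/(3\alpha+\beta)}$.
\item For bounded $C$, the time scale drops from $\T^3/\psi$ to $\T\log^2(2+\T)/\psi$ when $\kappa(\T(\mu),\mu)$ is bounded. The Hautus criterion of \cite{CPSST} cannot give this bound (Remark \ref{hautus}).
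\item For admissible $C$, exact observability implies $\|S(t)\Ad^{-1}\|\le ce^{-t^{1/3}/c}$, and in general the power $1/3$ cannot be increased.
\end{itemize}
The upper bound in the first item can also be extracted from the Hautus criterion, so our main contribution in that case is its optimality.

An individual system may decay faster than the worst one in its class. Theorem \ref{equiv} gives an equivalence without loss for each system satisfying \eqref{trace}, by allowing a force $C^*u$ in the undamped equation. Section \ref{appl} contains applications to the problems studied in \cite{PSV} and \cite{STW}.

\section{Main results}

Given $(\psi,\T)\in\Sigma$ and a function $K(t,\mu)\ge0$, set
\[
M_K(\mu)=\frac{\T(\mu)}{\psi(\mu)}\Big(1+\int_0^{\T(\mu)}K(t,\mu)\frac{dt}{t}\Big)^2 .
\]
Since $\kappa(t,\mu)\le c_0\mu t$, the function $M_\kappa$ is locally bounded on $(0,\infty)$.

\begin{theorem}\label{main}
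Assume \eqref{trace}, and assume \eqref{wobs} with $(\psi,\T)\in\Sigma$. Then $i\mathbb R\subset\rho(\Ad)$ and
\[
\|S(t)\Ad^{-1}\|\le c\,\RR_{M_\kappa}(t/c),\qquad t\ge0.
\]
\end{theorem}

The proof goes through time-harmonic waves. For $s\in\mathbb R$, let $m(s)=m(-s)\in[0,\infty]$ be the infimum of the constants $m\ge0$ such that
\begin{equation}\label{harm}
\|x\|_1^2+s^2\|x\|^2\le m\big(s^2\|Cx\|^2+\|u\|^2\big)
\end{equation}
for all $(x,u)\in X_1\times Y$ with $(A-s^2)x=C^*u$. Every such pair satisfies
\begin{equation}\label{green}
\|x\|_1^2-s^2\|x\|^2=\langle u,Cx\rangle .
\end{equation}
For $|s|\le\mu_1/2$ this gives $\|x\|_1\le c\|u\|$, so $m$ is bounded on that interval.

We write $x_k=\langle x,\varphi_k\rangle$ for $x\in X$, and $v_k=\langle v,C\varphi_k\rangle$ for $v\in Y$. By \eqref{trace}, $\|Cx\|^2\le\frac{c_0}{2L}(L^2\|x\|^2+\|x\|_1^2)$ for all $L>0$. By duality,
\begin{equation}\label{dual}
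\sum_{k\ge1}\frac{|v_k|^2}{L^2+\mu_k^2}\le\frac{c_0}{2L}\|v\|^2,\qquad v\in Y .
\end{equation}
For a finite sum $y=\sum_{k\ge1}y_k\varphi_k$, the state $w=\sum_{k\ge1}y_k\phi_k$ satisfies
\begin{equation}\label{half}
\|w\|=\|y\|,\qquad \sqrt2\,\CC e^{t\A}w=Ce^{it\sqrt A}y .
\end{equation}

The next lemma is the main step. Splitting off a wave packet is standard \cite{RTTT,CPSST}. The gain comes from the fact that the source lies in the range of $C^*$, so that admissibility can be used twice.

\begin{lemma}\label{key}
Let $s,T>0$ and $D=\int_0^T\kappa(t,2s)\,dt/t$. Let $P_\delta$ be the orthogonal projection on the span of the $\varphi_k$ with $s/2\le\mu_k\le2s$ and $|\mu_k-s|\le\delta$. Then
\begin{equation}\label{cluster}
\|CP_\delta\|^2\le6\delta\,\kappa(1/\delta,2s)\quad(\delta>0),\qquad \kappa(T,2s)\le2D .
\end{equation}
Suppose moreover that, for some $\psi_0>0$,
\begin{equation}\label{packet}
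\psi_0\|y\|^2\le\int_0^T\|Ce^{it\sqrt A}y\|^2dt,\qquad y\in\operatorname{Ran}P_{1/T}.
\end{equation}
Then, with $c$ depending only on $c_0$,
\begin{equation}\label{mbound}
m(s)\le c\Big(\frac{T(1+D)^2}{\psi_0}+TD+\frac1s\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\kappa(t)=\kappa(t,2s)$. If $P_\delta\ne0$, choose a unit vector $y\in\operatorname{Ran}P_\delta$ with $\|Cy\|=\|CP_\delta\|$. Since $\|e^{it(\sqrt A-s)}y-y\|\le\delta t$, we have $\|Ce^{it\sqrt A}y\|\ge(1-\delta t)\|CP_\delta\|$. Integrating the square over $(0,1/\delta)$ and using \eqref{half} gives $\|CP_\delta\|^2/(3\delta)\le2\kappa(1/\delta)$. Next, subadditivity gives $\kappa(T)\le2T\kappa(t)/t$ for $t\le T$, and integrating over $(0,T)$ completes the proof of \eqref{cluster}.

Let $(A-s^2)x=C^*u$. Then $(\mu_k^2-s^2)x_k=u_k$, and hence
\begin{equation}\label{coef}
s\,|\mu_k-s|\,|x_k|\le|u_k| .
\end{equation}
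Write $x=x^0+x^1+x^2$, where $x^0=P_{1/T}x$, the part $x^1$ corresponds to the set $J$ of the other indices with $\mu_k\in[s/2,2s]$, and $x^2$ is the remainder.

For the indices of $x^2$ we have $|\mu_k^2-s^2|\ge\frac35(\mu_k^2+s^2)$. Apply \eqref{dual} with $L=s$, and the Cauchy--Schwarz inequality to $\langle Cx^2,v\rangle$. This gives
\begin{equation}\label{far}
s\|Cx^2\|\le c_0\|u\|,\qquad s^2\|x^2\|^2\le2c_0s^{-1}\|u\|^2 .
\end{equation}

For $v\in Y$, \eqref{cluster} yields
\[
\sum_{k\in J}\frac{|v_k|^2}{|\mu_k-s|}
=\int_{1/T}^\infty\sum_{\substack{k\in J\\|\mu_k-s|\le\delta}}|v_k|^2\,\frac{d\delta}{\delta^2}
\le\|v\|^2\int_{1/T}^\infty\|CP_\delta\|^2\frac{d\delta}{\delta^2}\le6D\|v\|^2 .
\]
By \eqref{coef}, $s|\langle Cx^1,v\rangle|\le\sum_J|u_k||v_k|/|\mu_k-s|$ and $s^2\|x^1\|^2\le T\sum_J|u_k|^2/|\mu_k-s|$. Therefore
\begin{equation}\label{mid}
s\|Cx^1\|\le6D\|u\|,\qquad s^2\|x^1\|^2\le6TD\|u\|^2 .
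\end{equation}

Finally, for $0\le t\le T$, \eqref{coef} gives
\[
s\|(e^{it(\sqrt A-s)}-I)x^0\|\le T\|(CP_{1/T})^*u\|.
\]
Using \eqref{cluster}, \eqref{far} and \eqref{mid}, we obtain
\[
s\|Ce^{it\sqrt A}x^0\|\le s\|Cx^0\|+T\|CP_{1/T}\|^2\|u\|\le s\|Cx\|+(c_0+18D)\|u\| .
\]
Thus \eqref{packet} implies
\[
s^2\|x^0\|^2\le\frac T{\psi_0}\big(s\|Cx\|+(c_0+18D)\|u\|\big)^2 .
\]
Adding the three parts bounds $s^2\|x\|^2$. By \eqref{green}, $\|x\|_1^2\le s^2\|x\|^2+\frac1{2s}(s^2\|Cx\|^2+\|u\|^2)$, and \eqref{mbound} follows.
\end{proof}

\begin{lemma}\label{real}
If $m(s)<\infty$, then $is\in\rho(\Ad)$ and
\[
\Re\langle(is-\Ad)^{-1}F,F\rangle\le m(s)\|F\|^2,\qquad F\in X_1\times X.
\]
\end{lemma}

\begin{proof}
The operator $Q(s)=A-s^2+isC^*C:X_1\to X_{-1}$ is a compact perturbation of a coercive operator. If $Q(s)x=0$, the imaginary part of $\langle Q(s)x,x\rangle$ gives $sCx=0$, and then \eqref{harm} with $u=0$ gives $x=0$. So $Q(s)$ is invertible, and so is $Q(-s)$.

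For $F=(f,g)$, the equation $(is-\Ad)(z_0,z_1)=F$ is equivalent to
\[
z_1=isz_0-f,\qquad Q(s)z_0=g+isf+C^*Cf .
\]
Hence $is\in\rho(\Ad)$, and $Q(s)z_1=isg-Af$.

Given $v\in Y$, let $x=Q(-s)^{-1}C^*v$ and $u=v+isCx$. Then $(A-s^2)x=C^*u$. The number $\langle u,Cx\rangle$ is real by \eqref{green}, so $\|v\|^2=\|u\|^2+s^2\|Cx\|^2$. Moreover,
\begin{equation}\label{pair}
\langle Cz_1,v\rangle=\langle z_1,Q(-s)x\rangle=\langle Q(s)z_1,x\rangle=is\langle g,x\rangle-\langle Af,x\rangle .
\end{equation}
By \eqref{harm}, the right side has modulus at most $m(s)^{1/2}\|F\|\|v\|$. It remains to note that $\Re\langle(is-\Ad)^{-1}F,F\rangle=\|Cz_1\|^2$ by \eqref{diss}.
\end{proof}

The last ingredient is a tool from semigroup theory, proved in the Appendix. When $N$ has positive increase, the passage from (i) to (iii) is the theorem of Rozendaal, Seifert and Stahn \cite{RSS}.

\begin{lemma}\label{semi}
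Let $G$ generate a contraction semigroup on a Hilbert space, with $i\mathbb R\subset\rho(G)$. Let $N:[0,\infty)\to(0,\infty)$ be non-decreasing, and suppose that $\Re\langle(is-G)^{-1}F,F\rangle\le N(|s|)\|F\|^2$ for all $s$ and $F$. Then:
\begin{itemize}
\item[(i)] $\|(is-G)^{-1}\|\le2+4N(|s|+1)$ for $s\in\mathbb R$;
\item[(ii)] $\|e^{tG}w\|\le\pi t^{-1}\big(3+4N(\nu+1)\big)\|w\|+\nu^{-1}\|Gw\|$ for $w\in D(G)$, $t>0$, $\nu\ge1$;
\item[(iii)] $\|e^{tG}G^{-1}\|\le c\,\RR_N(t/c)$ for $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Let $s\ge\mu_1/2$ and $T=\T(2s)$. Take a non-zero $y$ in the span of the $\varphi_k$ with $\mu_k\in[s/2,2s]$, and let $w$ be as in \eqref{half}. Its frequency $\nu=\mu(w)\le2s$ is conserved by the group. The interval $(0,T)$ contains at least $T/(2\T(\nu))$ disjoint intervals of length $\T(\nu)$. Applying \eqref{wobs} on each of them, we get
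\[
\int_0^T\|Ce^{it\sqrt A}y\|^2dt\ge T\,\frac{\psi(\nu)}{\T(\nu)}\|y\|^2\ge\psi(2s)\|y\|^2 .
\]
So \eqref{packet} holds with $\psi_0=\psi(2s)$. If $[s/2,2s]$ contains some $\mu_k$, the same inequality gives $\psi_0\le2\kappa(T,2s)\le4D$. Otherwise $D=0$. In both cases $TD\le4TD^2/\psi_0$, and Lemma \ref{key} gives $m(s)\le c(M_\kappa(2s)+1)$.

Since $m$ is bounded near $0$, there is $b>0$ such that
\[
m(s)\le N(|s|):=b\sup\{M_\kappa(\nu):\ 1\le\nu\le2+2|s|\},\qquad s\in\mathbb R.
\]
We have $\RR_N(t)\le4\RR_{M_\kappa}(t/b)$. Lemmas \ref{real} and \ref{semi} finish the proof.
\end{proof}

\begin{corollary}\label{cases}
Under the assumptions of Theorem \ref{main}, $\|S(t)\Ad^{-1}\|\le c\,\RR_M(t/c)$ in each of the following cases:
\begin{itemize}
\item[(i)] $C$ is bounded, and $M=\T^3/\psi$;
\item[(ii)] $C$ is bounded, $\sup_{\mu\ge1}\kappa(\T(\mu),\mu)<\infty$, and $M=\T\log^2(2+\T)/\psi$;
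\item[(iii)] $C$ is admissible, and $M=\T(\T+\log\mu)^2/\psi$.
\end{itemize}
In cases (i) and (ii) we also have
\[
\|S(t)w\|^2\le c\,\RR_M(t/c)\,\mu(w)\|w\|^2,\qquad w\in D(\A)\setminus\{0\}.
\]
\end{corollary}

\begin{proof}
For $\mu\ge1$ and $t\le\T(\mu)$, the constant $\kappa(t,\mu)$ is at most $ct$, $c\min(t,1)$ and $c\min(\mu t,1+t)$ respectively. As $\T(\mu)\ge\T(1)$, this gives $M_\kappa\le cM$.

For bounded $C$ we have $D(\Ad)=D(\A)$ and $\|\Ad w\|\le c\|\A w\|$. With $r=\|S(t)\Ad^{-1}\|$, \eqref{markov} gives
\[
\|S(t)w\|\le cr\|\A\Pi_\nu w\|+\|(I-\Pi_\nu)w\|\le(cr\nu^{1/2}+\nu^{-1/2})\,\mu(w)^{1/2}\|w\|.
\]
Minimizing over $\nu>0$ proves the last assertion.
\end{proof}

We turn to optimality. We shall use two inequalities for finite sums $f(\tau)=\sum a_le^{i\omega_l\tau}$ with real $\omega_l$. If the $\omega_l$ are at mutual distance at least $16/t$, Ingham's theorem \cite{I} gives
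\begin{equation}\label{ing1}
\int_0^t|f|^2\ge\frac{2t}\pi\Big(1-\frac{4\pi^2}{16^2}\Big)\sum|a_l|^2\ge\frac t2\sum|a_l|^2 .
\end{equation}
If every interval of length $1/t$ contains at most $n$ of the $\omega_l$, then
\begin{equation}\label{ing2}
\int_0^t|f|^2\le c\,nt\sum|a_l|^2 ,
\end{equation}
with an absolute constant. To see this, bound the integral by $\int_{\mathbb R}e^{1-\tau^2/t^2}|f|^2d\tau$ and apply Schur's test to the matrix $(e^{-t^2(\omega_l-\omega_j)^2/4})_{l,j}$.

\begin{theorem}\label{sharp}
Let $(\psi,\T)\in\Sigma$. Let $K:(0,\infty)\times[1,\infty)\to(0,\infty)$ be concave in its first variable. Suppose that, for some $b\ge1$ and all $t>0$ and $\mu,\nu\ge1$,
\begin{gather}
\psi(\mu)\le bK(\T(\mu),\mu),\qquad \frac{K(\T(\mu),\mu)}{b\,\T(\mu)}\le\frac{K(t,\mu)}t\le b\mu,\label{K1}\\
K(t,\mu)\le bK(t,\nu)\quad\text{if }1/2\le\mu/\nu\le2.\label{K2}
\end{gather}
Then there is a system satisfying \eqref{trace}, \eqref{wobs} and $\kappa\le cK$ on $(0,\infty)\times[1,\infty)$, for which
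\[
\|S(t)\Ad^{-1}\|\ge c^{-1}\RR_{M_K}(ct),\qquad t\ge0 .
\]
In this system $C$ is bounded if $K(t,\mu)\le bt$, and admissible if $\sup_\mu K(1,\mu)<\infty$.
\end{theorem}

Conditions \eqref{K1} express compatibility. The upper bound for the observation dominates the lower one, it grows linearly after the observation time, and it respects the trace inequality.

\begin{proof}
The system is a direct sum of finite-dimensional blocks. In each block, one mode is shielded from the damping by other modes that all lie above it.

\emph{Step 1: the blocks.} Fix $\nu\ge1$ and put
\[
T=\T(\nu),\quad\delta_1=1/T,\quad\delta_*=\nu/\T(1),\quad p(\delta)=\delta K(1/\delta,\nu),\quad p_1=p(\delta_1).
\]
Note that $\delta_1\le\delta_*$. The function $p$ is positive and concave on $(0,\infty)$, hence continuous, non-decreasing and subadditive. Also $p\le b\nu$.

Let $n=\lfloor p(\delta_*)/p_1\rfloor$. For $2\le l\le n$, let $\delta_l\le\delta_*$ be the smallest solution of $p(\delta_l)=lp_1$. Subadditivity gives
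\begin{equation}\label{gaps}
p(\delta_j-\delta_l)\ge(j-l)p_1,\qquad 1\le l<j\le n .
\end{equation}
If $n\ge2$, then $p$ is strictly increasing on $(0,\delta_2]$, so \eqref{gaps} implies $\delta_{l+1}-\delta_l\ge\delta_1$. For $\delta\in[\delta_1,\delta_*]$, the number of $l$ with $\delta_l\le\delta$ is $\lfloor p(\delta)/p_1\rfloor\ge p(\delta)/(2p_1)$. Hence
\begin{equation}\label{dini}
2p_1\sum_{l=1}^n\frac1{\delta_l}\ge\int_{\delta_1}^{\delta_*}p(\delta)\frac{d\delta}{\delta^2}\ge\int_0^TK(t,\nu)\frac{dt}t-b\,\T(1).
\end{equation}

Let $\theta=\max(2,16/\T(1))$ and $s=\theta\nu$, so that $s\ge16\delta_*$. Define positive numbers $\omega_l$, $\beta_l$ by
\[
\omega_0=s,\quad\beta_0^2=8\psi(\nu)/T,\qquad \omega_l=s+16\delta_l,\quad\beta_l^2=768\,bp_1\quad(1\le l\le n).
\]
All the $\omega_l$ lie in $[s,2s]$, and $\beta_0^2\le8bp_1$ by \eqref{K1}. The block is $X=\mathbb C^{n+1}$, $Y=\mathbb C$, $A=\operatorname{diag}(\omega_l^2)$ and $Cx=\sum\beta_lx_l$. It satisfies
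\begin{equation}\label{b0}
\|C\|^2\le c\,p(\delta_*)\le c\nu .
\end{equation}
Here and below the constants do not depend on $\nu$.

The numbers $\pm\omega_l$ are at mutual distance at least $16/T$. By \eqref{ing1},
\begin{equation}\label{b1}
\int_0^t|\CC e^{\tau\A}w|^2d\tau\ge\frac t4\beta_0^2\|w\|^2=2t\,\frac{\psi(\nu)}{\T(\nu)}\|w\|^2,\qquad t\ge\T(\nu).
\end{equation}
By \eqref{gaps}, an interval of length $1/t$ contains at most $4+2p(1/t)/p_1$ of these numbers. So \eqref{ing2} and \eqref{K1} give, for all $t>0$,
\begin{equation}\label{b2}
\int_0^t|\CC e^{\tau\A}w|^2d\tau\le ct\big(p_1+p(1/t)\big)\|w\|^2\le cK(t,\nu)\|w\|^2 .
\end{equation}

\emph{Step 2: a slowly damped eigenvalue.} Let
\[
H(\lambda)=\sum_{l=1}^n\frac{\beta_l^2\lambda}{(\lambda-i\omega_l)(\lambda+i\omega_l)} .
\]
At $\lambda=is$ each term is a positive multiple of $i$, and $H(is)=i\gamma$ with
\begin{equation}\label{gamma}
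\gamma\ge16\,bp_1\sum_{l=1}^n\frac1{\delta_l}\ge\frac{2\beta_0^2}{\delta_1}.
\end{equation}
On the disc $B=\{|\lambda-is|\le\delta_1\}$, each of the factors $\lambda$ and $\lambda\pm i\omega_l$ differs from its value at $is$ by a relative error of at most $1/16$. Each term of $H$ therefore has relative error at most $\frac{17}{16}(\frac{16}{15})^2-1<\frac12$. It follows that
\[
|H(\lambda)-i\gamma|\le\gamma/2,\qquad|1+H(\lambda)|\ge\tfrac12\sqrt{1+\gamma^2},\qquad\lambda\in B.
\]
By \eqref{gamma} and the inequality $|\lambda|\le|\lambda+is|$ on $B$, the continuous map
\[
\lambda\longmapsto is-\frac{\beta_0^2\lambda}{(\lambda+is)(1+H(\lambda))}
\]
sends $B$ into itself. Brouwer's theorem provides $\lambda\in B$ with
\[
\lambda^2+s^2=-\frac{\beta_0^2\lambda}{1+H(\lambda)}\ne0 .
\]
Put $x_l=\beta_l/(\lambda^2+\omega_l^2)$ for $0\le l\le n$. Then $\lambda Cx=-1$ and $(\lambda^2+A)x=C^*1$. Hence $w=(x,\lambda x)$ satisfies $\Ad w=\lambda w$. By \eqref{diss}, $-\Re\lambda\,\|w\|^2=1$, while $\|w\|\ge|\lambda x_0|=|1+H(\lambda)|/\beta_0$. With \eqref{dini} and \eqref{gamma}, this gives
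\begin{equation}\label{slow}
0<-\Re\lambda\le\frac{4\beta_0^2}{1+\gamma^2}\le\frac c{M_K(\nu)},\qquad|\lambda|\le c\nu .
\end{equation}

\emph{Step 3: the direct sum.} For $j\ge0$ choose $\nu_j\in[2^j,2^{j+1}]$ at which $M_K$ is at least half of its supremum on that interval. Take the orthogonal sum of the corresponding blocks, with $Y=\ell^2$. Then $A$ has compact resolvent.

By \eqref{b0} each block satisfies \eqref{trace} with the same constant, and by the Cauchy--Schwarz inequality so does the sum. If $K\le bt$, then $p\le b$ and $C$ is bounded. The assertion on admissibility follows from \eqref{b2}. Block $j$ has a frequency in $[\mu/4,\mu]$ only if $\theta\nu_j\le\mu\le8\theta\nu_j$. Thus \eqref{b2} and \eqref{K2} give $\kappa\le cK$.

Let $w\in D(\A)\setminus\{0\}$ and $\mu=\mu(w)$. The blocks with $\nu_j>\mu$ have all their frequencies above $2\mu$, so by \eqref{markov} they carry at most half of $\|w\|^2$. On the other blocks, apply \eqref{b1} with $t=\T(\mu)$ and use $\psi(\nu_j)/\T(\nu_j)\ge\psi(\mu)/\T(\mu)$. Summing proves \eqref{wobs}.

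Finally, let $\mu\in[2^j,2^{j+1}]$, and let $\lambda_j$ be the eigenvalue \eqref{slow} of block $j$. Then
\[
\|S(t)\Ad^{-1}\|\ge|\lambda_j|^{-1}e^{t\Re\lambda_j}\ge c^{-1}\mu^{-1}e^{-ct/M_K(\mu)} .
\]
We conclude by taking the supremum over $\mu\ge1$.
\end{proof}

\begin{remark}\label{hautus}
The choices $K=t$ and $K=\min(\mu t,1+t)$ satisfy \eqref{K1} and \eqref{K2} for every $(\psi,\T)\in\Sigma$. So the bounds on $\|S(t)\Ad^{-1}\|$ in Corollary \ref{cases}(i) and (iii) are optimal for every pair. In particular, an admissible and exactly observable system need not become exponentially stable under \eqref{damped}.

For $\psi=1$ and $\T=\mu^\alpha$ with $\alpha>0$, the choice $K=\min(t,1+t\mu^{-\alpha})$ shows that the factor $\log^2$ in (ii) is needed. In this last example, each block contains a unit vector $w$ built on $\omega_0,\omega_1$ with $\CC w=0$ and $\|(is-\A)w\|\le16/T$. Any Hautus test
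\[
\|w\|^2\le M_o(s)\big(\|(is-\A)w\|^2+\|\CC w\|^2\big)
\]
therefore has $M_o(s)\ge T^2/256$. The criterion of \cite{CPSST} then gives at best the time scale $\mu^{2\alpha}$, whereas Theorem \ref{main} gives the true one, $\mu^\alpha\log^2(e\mu)$.
\end{remark}

We now consider the converse. By a \emph{forced wave} we mean a pair
\[
x\in C^2([0,\infty);X)\cap C^1([0,\infty);X_1),\qquad u\in C([0,\infty);Y),
\]
such that $x''+Ax=C^*u$. We write $U=(x,x')$.

\begin{theorem}\label{equiv}
Assume \eqref{trace}, and let $N:[0,\infty)\to(0,\infty)$ be non-decreasing. The following are equivalent.
\begin{itemize}
\item[(i)] There is $b\ge1$ such that $\|S(t)\Pi_\mu\|\le\frac12$ for all $\mu\ge1$ and $t\ge bN(b\mu)$.
\item[(ii)] There is $b\ge1$ such that, for all $\mu\ge1$ and all forced waves,
\[
\|U(0)\|\le4\Big(\int_0^{bN(b\mu)}\big(\|Cx'\|^2+\|u\|^2\big)dt\Big)^{1/2}+2\|(I-\Pi_\mu)U(0)\| .
\]
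\item[(iii)] There is $b\ge1$ such that $m(s)\le bN(b(1+|s|))$ for all $s\in\mathbb R$.
\end{itemize}
They imply $\|S(t)\Ad^{-1}\|\le c\,\RR_N(t/c)$, and the weak observability inequality
\begin{equation}\label{conv}
\|w\|^2\le64\int_0^{cN(c\mu(w))}\|\CC e^{t\A}w\|^2dt,\qquad w\in D(\A)\setminus\{0\}.
\end{equation}
For $N(\mu)=(1+\mu)^\alpha$, $\alpha>0$, they are equivalent to $\|S(t)\Ad^{-1}\|=O(t^{-1/\alpha})$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We compare damped and undamped solutions, as in \cite{H}. Let $\tau=bN(b\mu)$ and let $E$ be the integral in (ii). Since $\frac d{dt}\|U\|^2=2\Re\langle u,Cx'\rangle$, we have $\|U(0)\|\le\|U(\tau)\|+\sqrt E$. Let $w_0\in D(\Ad)$, $(z,z')=S(t)w_0$ and $y=x-z$. Then $y''+Ay=C^*(u+Cx'-Cy')$, and
\[
\frac d{dt}\|(y,y')\|^2=2\Re\langle u+Cx',Cy'\rangle-2\|Cy'\|^2\le\|u\|^2+\|Cx'\|^2 .
\]
Integrating and letting $w_0\to U(0)$ gives $\|U(\tau)-S(\tau)U(0)\|\le\sqrt E$. Hence
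\[
\|U(0)\|\le2\sqrt E+\tfrac12\|U(0)\|+\|(I-\Pi_\mu)U(0)\|,
\]
which is (ii).

(ii)$\Rightarrow$(iii). If $(A-s^2)x=C^*u$, apply (ii) to $(e^{ist}x,e^{ist}u)$ with $\mu=2(1+|s|)$. By \eqref{dual}, the remainder satisfies
\[
\|(I-\Pi_\mu)U(0)\|^2=\sum_{\mu_k>\mu}\frac{(\mu_k^2+s^2)|u_k|^2}{(\mu_k^2-s^2)^2}\le5\sum_{k\ge1}\frac{|u_k|^2}{\mu_k^2+\mu^2}\le c\|u\|^2 .
\]
As $N\ge N(0)>0$, this proves (iii).

(iii)$\Rightarrow$(i). Let $w=(y_0,y_1)\in\operatorname{Ran}\Pi_\mu$ be a unit vector. Put $L=8c_0^2\mu$ and $\eta=(L^2+A)^{-1}C^*Cy_1$. By \eqref{dual} and \eqref{trace},
\[
\|\eta\|_1^2+L^2\|\eta\|^2\le\frac{c_0}{2L}\|Cy_1\|^2\le\frac1{16}.
\]
The vector $\tilde w=(y_0-\eta,y_1)$ belongs to $D(\Ad)$, and $\Ad\tilde w=\A w-(0,L^2\eta)$. Thus
\begin{equation}\label{approx}
\|w-\tilde w\|\le\tfrac14,\qquad\|\Ad\tilde w\|\le(1+2c_0^2)\mu .
\end{equation}
By Lemma \ref{real}, Lemma \ref{semi} applies with the majorant $bN(b(1+\cdot))$. Its part (ii), with $\nu=8(1+2c_0^2)\mu$, gives $\|S(t)\tilde w\|\le\frac14$ for $t\ge cN(c\mu)$. This proves (i). Its part (iii) gives the stated decay rate.

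To obtain \eqref{conv}, take $u=0$ and $\mu=\max(1,16\mu(w))$ in (ii), and use \eqref{markov}. Finally, \eqref{approx} holds without assuming (iii), and it gives $\|S(t)\Pi_\mu\|\le\frac14+c\mu\|S(t)\Ad^{-1}\|$. So the rate $t^{-1/\alpha}$ implies (i) with $N(\mu)=(1+\mu)^\alpha$.
\end{proof}

\section{Application to the wave equation}\label{appl}

Lemma \ref{key} needs observability only on wave packets. If $\|Cy\|\ge\gamma\|y\|$ on $\operatorname{Ran}P_{1/T}$, then \eqref{packet} holds with $\psi_0=\gamma^2T$, and
\begin{equation}\label{wp}
m(s)\le c\big(\gamma^{-2}(1+D)^2+TD+s^{-1}\big),\qquad D=\int_0^T\kappa(t,2s)\frac{dt}t .
\end{equation}
The wave packet criterion of \cite{CPSST} gives $\gamma^{-2}T^2$ when the transfer function is bounded. Our first example uses the absence of this hypothesis in \eqref{wp}. In the second, $D$ is much smaller than $T$.

\medskip

Let $\Omega=(0,\ell_1)\times(0,\ell_2)$. Let $a\in L^\infty(\partial\Omega)$ be non-negative, with $a\ge a_0>0$ on a non-empty open subset $\Gamma$ of $\partial\Omega$. Consider
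\begin{equation}\label{wave}
\left\{\begin{array}{ll}
z_{tt}-\Delta z=0&\text{in }(0,\infty)\times\Omega,\\
\partial_nz+az_t=0&\text{on }(0,\infty)\times\partial\Omega,\\
z(0)=z_0,\quad z_t(0)=z_1 .&
\end{array}\right.
\end{equation}
Paunonen, Seifert and Vanspranghe \cite{PSV} obtained a polynomial rate for this problem from a growth bound on the transfer function. They point to separation of variables for the rate $1/t$ in the special case where $a$ is constant on one side and zero elsewhere. We obtain that rate for every $a$ as above.

\begin{theorem}\label{rect}
Let $z_0,z_1\in H^1(\Omega)$ satisfy $\Delta z_0\in L^2(\Omega)$ and $\partial_nz_0+az_1=0$. Then the solution of \eqref{wave} satisfies
\[
\|\nabla z(t)\|_{L^2}^2+\|z_t(t)\|_{L^2}^2\le\frac c{1+t}\big(\|\Delta z_0\|_{L^2}^2+\|\nabla z_1\|_{L^2}^2\big),\qquad t\ge0.
\]
If $\Gamma$ is a whole side and $a=0$ on the other sides, the power of $t$ cannot be improved.
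\end{theorem}

\begin{proof}
\emph{Step 1: time-harmonic waves.} Let $A_N\ge0$ be the Neumann Laplacian. Take $X=L^2(\Omega)$, $A=I+A_N$, $Y=L^2(\partial\Omega)$ and $Cx=\sqrt a\,x|_{\partial\Omega}$. Then $X_1=H^1(\Omega)$, and \eqref{trace} is the usual trace inequality.

The eigenfunctions are products $e_j(\xi_1)f_l(\xi_2)$ of uniformly bounded normalized cosines. Their frequencies are $(1+\pi^2j^2/\ell_1^2+\pi^2l^2/\ell_2^2)^{1/2}$, with $j,l\ge0$. Fix $l$. If the frequency is at most $\mu$ and lies in a given interval of length $1/t$, then $j^2$ lies in an interval of length $c\mu/t$. This leaves at most $1+c\sqrt{\mu/t}$ values of $j$. On the sides $\xi_1=0$ and $\xi_1=\ell_1$, use the orthogonality of the $f_l$ and apply \eqref{ing2} for each $l$. On the other two sides, exchange $j$ and $l$. We obtain
\begin{equation}\label{krect}
\kappa(t,\mu)\le c\big(t+\sqrt{\mu t}\big).
\end{equation}

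Tenenbaum and Tucsnak \cite{TT} proved that the Schr\"odinger equation in a rectangle, with Neumann conditions, is exactly observable in $L^2(\Omega)$ from its trace on any non-empty open part of the boundary, in any positive time. Thus
\[
\|y\|^2\le c\int_0^1\|Ce^{itA}y\|^2dt,\qquad y\in D(A).
\]
Let $s\ge1$ and $T=bs$ with $b\ge1$. On $\operatorname{Ran}P_{1/T}$ we have $\|A-s^2\|\le3/b$. By \eqref{cluster} and \eqref{krect}, $\|CP_{1/T}\|\le c$ independently of $b$. Hence
\[
\|y\|\le c\|Cy\|+cb^{-1}\|y\|,\qquad y\in\operatorname{Ran}P_{1/T}.
\]
Fix $b$ large enough to absorb the last term. By \eqref{krect} we have $D\le cs$, so \eqref{wp} gives
\begin{equation}\label{mrect}
m(s)\le cs^2,\qquad s\ge1 .
\end{equation}

\emph{Step 2: from $A$ to $A_N$.} On $(H^1(\Omega)/\mathbb C)\times L^2(\Omega)$ with the energy norm, \eqref{wave} corresponds to the dissipative operator
\[
G([z_0],z_1)=([z_1],-A_Nz_0-C^*Cz_1),
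\]
whose domain consists of the data in the statement. In the equation $G([z_0],z_1)=([f],g)$, the solvability condition $\int_\Omega g+\int_{\partial\Omega}az_1=0$ of the Neumann problem fixes the additive constant in $z_1$. So $0\in\rho(G)$, and $G$ generates a contraction semigroup.

For $s\ne0$, let $\sigma=\sqrt{1+s^2}$, so that $A_N-s^2=A-\sigma^2$. Since $m(\sigma)<\infty$, the argument of Lemma \ref{real} shows that $Q_N(s)=A_N-s^2+isC^*C$ is invertible. The equation $(is-G)([z_0],z_1)=F=([f],g)$ is equivalent to
\[
is[z_0]=[z_1+f],\qquad Q_N(s)z_1=isg-A_Nf,
\]
so $is\in\rho(G)$. For $v\in Y$, put $x=Q_N(-s)^{-1}C^*v$ and $u=v+isCx$. As before, $(A-\sigma^2)x=C^*u$ and $\|v\|^2=\|u\|^2+s^2\|Cx\|^2$, and \eqref{pair} becomes
\begin{equation}\label{pairN}
\langle Cz_1,v\rangle=is\langle g,x\rangle-\langle\nabla f,\nabla x\rangle .
\end{equation}
For $|s|\ge1$ we have $\sigma^2\le2s^2$, and therefore
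\[
\Re\langle(is-G)^{-1}F,F\rangle=\|Cz_1\|^2\le2m(\sigma)\|F\|^2\le cs^2\|F\|^2
\]
by \eqref{mrect}. The resolvent is bounded for $|s|\le1$. Lemma \ref{semi} now gives $\|e^{tG}G^{-1}\|\le c(1+t)^{-1/2}$, which is the claimed estimate.

\emph{Step 3: optimality.} Suppose that $\Gamma$ is the side $\xi_1=0$ and that $a=0$ elsewhere. For $l\ge1$, let
\[
x=\sin\frac{\pi\xi_1}{2\ell_1}\cos\frac{\pi l\xi_2}{\ell_2},\qquad s^2=\frac{\pi^2}{4\ell_1^2}+\frac{\pi^2l^2}{\ell_2^2}.
\]
Then $Cx=0$ and $Q_N(-s)x=C^*v$, where $v=\partial_nx/\sqrt a$ on $\Gamma$ and $v=0$ elsewhere. We have $\|v\|\le c\|x\|$ uniformly in $l$. With $F=(0,x)$, \eqref{pairN} gives $\|Cz_1\|\ge s\|x\|/c$, so $\|(is-G)^{-1}\|\ge s^2/c$. By \cite[Theorem 2.4]{BT}, the bound $\|e^{tG}G^{-1}\|=O(t^{-1/\alpha})$ implies $\|(is-G)^{-1}\|=O(|s|^\alpha)$. Hence $\alpha\ge2$.
\end{proof}

Our second example is the model of Su, Tucsnak and Weiss \cite{STW} for linearized water waves in a tank. The wave maker has a real profile $h\in L^2(-1,0)$ of mean zero. The closed loop system is \eqref{damped}, with $Y=\mathbb C$, a bounded $C$, and
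\[
\mu_k^2=k\tanh k,\qquad|C\varphi_k|=\frac{\sqrt{2/\pi}}{\cosh k}\Big|\int_{-1}^0h(y)\cosh(k(y+1))\,dy\Big| .
\]
Under the condition $\inf_kk|C\varphi_k|>0$, \cite[Theorem 3.3]{STW} gives $\|S(t)\Ad^{-1}\|=O(t^{-1/6})$.

\begin{proposition}
If $\inf_kk|C\varphi_k|>0$, then $\|S(t)\Ad^{-1}\|=O(t^{-1/4})$. If moreover $h$ is bounded, the exponent $1/4$ is optimal.
\end{proposition}

\begin{proof}
We have $\mu_k^2\asymp k$ and $\mu_{k+1}-\mu_k\ge1/(c\mu_k)$. The Cauchy--Schwarz inequality gives $|C\varphi_k|^2\le c/k$. For $s\ge\mu_1/2$, \eqref{ing2} and the boundedness of $C$ therefore give
\[
\frac{\kappa(t,2s)}t\le c\min\Big(1,\frac1{s^2}+\frac1{st}\Big)\le c\Big(\frac1{s^2}+\frac1{\sqrt{st}}\Big).
\]
Take $T=bs$, with $b$ so large that $P_{1/T}$ always has rank at most one. Then $D\le c$, and \eqref{wp} applies with $\gamma=s^{-2}/c$. Hence $m(s)\le c(1+|s|)^4$ for all $s$, and Theorem \ref{equiv} gives the rate.

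If $h$ is bounded, then $|C\varphi_k|\le c/k$. Testing \eqref{harm} with $x=\varphi_k$ and $u=0$ gives $m(\mu_k)\ge2|C\varphi_k|^{-2}\ge\mu_k^4/c$. By Theorem \ref{equiv}, no larger exponent is possible.
\end{proof}

\section{Appendix}

Part (i) of Lemma \ref{semi} uses the positivity of the real part of the resolvent, an idea familiar from Kato's theory of smooth operators \cite{Ka}. Part (ii) uses the time cut-off and Plancherel argument of \cite{BZ,Mi}.

\begin{proof}[Proof of Lemma \ref{semi}]
Write $R(\lambda)=(\lambda-G)^{-1}$.

(i) Fix a unit vector $F$ and let $h(\lambda)=\Re\langle R(\lambda)F,F\rangle$. This function is harmonic for $\Re\lambda>0$ and continuous up to the imaginary axis. Dissipativity gives
\[
\Re\lambda\,\|R(\lambda)F\|^2\le h(\lambda)\le1/\Re\lambda .
\]
The Herglotz representation of non-negative harmonic functions yields
\[
h(\varepsilon+is)=\frac1\pi\int_{\mathbb R}\frac{\varepsilon\,h(i\sigma)}{\varepsilon^2+(s-\sigma)^2}\,d\sigma,\qquad\frac1\pi\int_{\mathbb R}h(i\sigma)\,d\sigma\le1 .
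\]
Here the absence of a linear term and the bound on the mass both follow from $\varepsilon h(\varepsilon)\le1$ as $\varepsilon\to\infty$.

Let $N_*=N(|s|+1)$. Splitting the integral at $|s-\sigma|=1$ gives $h(\varepsilon+is)\le N_*+\varepsilon$. For $\varepsilon=1/(2+4N_*)$ we get
\[
\varepsilon^2\|R(\varepsilon+is)\|^2\le\varepsilon(N_*+\varepsilon)\le\tfrac14 .
\]
The resolvent identity then gives $\|R(is)\|\le2\|R(\varepsilon+is)\|\le1/\varepsilon$.

(ii) Let $\chi(\tau)=\sin(\pi\tau/t)$. On $[0,t]$ put $v(\tau)=\chi(\tau)e^{\tau G}w$ and $f(\tau)=\chi'(\tau)e^{\tau G}w$, and extend both by zero. Then $v\in H^1(\mathbb R)$ and $v'-Gv=f$, so $\hat v(s)=R(is)\hat f(s)$. We use (i) for $|s|\le\nu$, and $\|\hat v(s)\|\le\nu^{-1}\|\widehat{v'}(s)\|$ for $|s|>\nu$. Plancherel's theorem gives
\[
\|v\|_{L^2}\le\big(2+4N(\nu+1)\big)\|f\|_{L^2}+\nu^{-1}\|v'\|_{L^2}.
\]
Since the semigroup is contractive,
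\begin{gather*}
\|v\|_{L^2}\ge\sqrt{t/2}\,\|e^{tG}w\|,\qquad\|f\|_{L^2}\le\frac\pi t\sqrt{t/2}\,\|w\|,\\
\|v'\|_{L^2}\le\|f\|_{L^2}+\sqrt{t/2}\,\|Gw\| .
\end{gather*}
These inequalities prove (ii).

(iii) For $\nu\ge1$ let $q_\nu=\nu R(\nu)$. Then $\|q_\nu\|\le1$, $\|Gq_\nu\|\le2\nu$ and $(I-q_\nu)G^{-1}=-R(\nu)$. By (ii) with $8\nu$ in place of $\nu$, there is $b>0$ such that $\|e^{tG}q_\nu\|\le\frac12$ for $t\ge bN(9\nu)$. All these operators commute, so for every integer $n\ge1$,
\begin{equation}\label{powers}
\|e^{tG}q_\nu^n\|\le2^{-n}\quad\text{if }t\ge nbN(9\nu),\qquad\|(I-q_\nu^n)G^{-1}\|\le n/\nu .
\end{equation}

Let $r=\RR_N(t/(3b))$. If $r>1/18$, then $\|e^{tG}G^{-1}\|\le18\|G^{-1}\|r$. Otherwise, let $J\ge0$ be the largest integer with $9\cdot2^{J+1}\le1/r$. For $0\le j\le J$ put $n_j=2(J-j)+1$ and $\chi_j=q_{2^j}^{n_j}$. Taking $\mu=9\cdot2^j$ in the definition of $\RR_N$ gives
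\[
t\ge3b\,N(9\cdot2^j)(J-j+1)\log2\ge n_jb\,N(9\cdot2^j).
\]
So \eqref{powers} applies to every $\chi_j$. We use the telescoping identity
\[
I=\chi_0+\sum_{j=0}^{J-1}\big[\chi_{j+1}(I-\chi_j)-\chi_j(I-\chi_{j+1})\big]+(I-\chi_J).
\]
It yields
\begin{align*}
\|e^{tG}G^{-1}\|&\le2^{-n_0}\|G^{-1}\|+\sum_{j=0}^{J-1}\big(n_j2^{-n_{j+1}-j}+n_{j+1}2^{-n_j-j-1}\big)+2^{-J}\\
&\le c\,2^{-J}\Big(1+\sum_{l\ge1}l\,2^{-l}\Big).
\end{align*}
Since $2^{-J}<36r$, the proof is complete.
\end{proof}

\end{document}
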